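# Optimal Rates for Rotation-Invariant $\phi$-Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann et al. (2024) showed that the classical reduction from Blackwell approachability to external regret minimization need not preserve optimal rates, and they proposed improper $\phi$-regret minimization as a better target. This leaves a basic question open: what is the optimal rate of a $\phi$-regret instance, and when does it agree with the rate of external regret?

We answer this question for every rotation-invariant Euclidean instance whose transformations have unique fixed points, in every dimension and for every horizon $T$. Each transformation $\phi$ has *phases* $\theta_1\ge\theta_2\ge\cdots$, which measure how far the vector field $p-\phi(p)$ is from a gradient. Let $\Lambda=\max_\phi\frac1\pi\sum_{k\le T}\theta_k/k$. For bounded condition number, the minimax regret is $e^{\Lambda}$ times that of external regret, up to a factor polynomial in $\Lambda$.

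It follows that such instances have the rate of external regret exactly when the skew-symmetric parts of their transformations are bounded in the Macaev norm $\sum_k s_k/k$. This includes instances that the classical reduction sends to problems with nearly linear regret.

## 1 Introduction

Many problems in online learning and game theory ask a learner to compete with transformations of its own play. Given a class $\Phi$ of maps, the learner should do almost as well as if every action $p_t$ had been replaced by $\phi(p_t)$, for the best $\phi\in\Phi$. Constant maps give external regret, and larger classes give stronger notions of equilibrium. All of these problems are instances of approachability (Blackwell, 1956).

The standard solution is to minimize external regret over $\Phi$ itself and to play fixed points of the resulting maps (Gordon et al., 2008). This is a case of the reduction of Abernethy et al. (2011), which we call the *classical reduction*. Its cost reflects the size of $\Phi$.

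Dann et al. (2024) showed that the classical reduction can lose the optimal rate. They introduced *improper* $\phi$-regret, in which a transformation may leave the action set as long as it has a fixed point there. They also proved that an instance is linearly equivalent to external regret exactly when each transformation has a unique fixed point and any two transformations differ by a constant.

The second condition almost never holds, and its failure says nothing about rates. In this paper we keep the first condition, drop the second, and compute the rate.

### 1.1 Our results

Losses lie in the Euclidean unit ball of $\mathbb R^d$, and $V_T$ denotes the minimax regret over $T$ rounds. Write each transformation as $\phi(p)=p-Mp+b$, and split $M=H+K$ into its symmetric and skew-symmetric parts. The eigenvalues of $H^{-1}K$ come in pairs $\pm i\tan\theta_k$, and the angles $\theta_1\ge\theta_2\ge\dots\ge0$ are the *phases* of $M$. Define
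$$\Lambda_T=\max_{\phi\in\Phi}\ \frac1\pi\sum_{k\le T}\frac{\theta_k(M)}k,\qquad R=\max_{\phi\in\Phi}|b|,\qquad \kappa=\max_{\phi\in\Phi}\|M\|\cdot\max_{\phi\in\Phi}\|M^{-1}\|.$$

Our main result (Theorems 1 and 2) is that every rotation-invariant instance with unique fixed points satisfies
$$\frac{c}{(2+\Lambda_T)^{2}}\;e^{\Lambda_T}R\sqrt T\ \le\ V_T\ \le\ (2+\Lambda_T)^{C}\,e^{\Lambda_T}R\sqrt T, \tag{1}$$
where $c,C>0$ depend only on $\kappa$. External regret on a ball of radius $R$ has order $R\sqrt T$, so $e^{\Lambda_T}$ is the price of allowing non-constant transformations. We obtain three further conclusions.

- **A characterization.** A family of such instances has the rate of external regret if and only if its matrices $K$ are bounded in the Macaev norm $\|K\|_\omega=\sum_k s_k(K)/k$, where the $s_k$ are singular values (Theorem 3).
- **A bound without symmetry.** The upper bound needs no rotation invariance. On any convex action set, a well-conditioned class with positive definite $H$ and bounded $\|K\|_\omega$ has regret $O(\sqrt T)$ in every dimension (Theorem 3).
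- **New rates.** Depending on the phases, $V_T/\sqrt T$ can be constant, polylogarithmic, polynomial, or in between.

The formula arises because the adversary can profit from the $k$-th phase only at time scales of about $T/k$ and above. Each doubling of the time scale then multiplies the regret by an extra $2^{\theta/\pi}$, where $\theta$ is the largest phase available at that scale. The main difficulty is to show that a few large phases cannot be reused at shorter scales, even when the adversary reveals the transformation gradually.

The upper bound is proved by minimax duality, so it does not supply an efficient algorithm. Classes with non-unique fixed points, such as the class of all affine endomorphisms, are outside our scope.

### 1.2 Illustrative examples

Fix $\frac12\ge a_1\ge a_2\ge\dots\ge0$. Let the action set be the unit ball, and let $\Phi$ be the convex hull of all maps $p\mapsto Ap+b$ with $|b|\le\frac12$ and $s_k(A)\le a_k$ for all $k$. This instance is proper and has $\kappa\le3$. With $n=\min(d,T)$,
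$$\Lambda_T=\frac1\pi\sum_{k\le n}\frac{\arcsin a_k}{k}+O(1).$$
The table lists minimax regrets divided by $\sqrt T$. The calculations are in Appendix A.

| | $a_k$ | The instance itself | After the classical reduction |
|---|---|---|---|
| (a) | $\frac12\log^{-2}(ek)$ | $\Theta(1)$ | $\Omega(\sqrt n/\log^2 n)$ |
| (b) | $\frac12\log^{-1}(ek)$ | $(\log n)^{1/(2\pi)+o(1)}$ | $\Omega(\sqrt n/\log n)$ |
| (c) | $\frac12\log^{-1/2}(ek)$ | $\exp\big((\frac1\pi+o(1))\sqrt{\log n}\big)$ | $\Omega(\sqrt{n/\log n})$ |
| (d) | $\frac12$ for $k\le r$, then $0$ (with $r\le n$) | $r^{1/6+o(1)}$ | $\Omega(\sqrt r)$ |

None of these instances is linearly equivalent to external regret. Instance (a) nevertheless has the same rate as external regret, while the slightly larger instance (b) does not.

### 1.3 Prior work

**Reductions and linear swap regret.** Daskalakis et al. (2025) and Anagnostides et al. (2026) give efficient algorithms for competing with all affine endomorphisms of a convex body. The latter paper shows that the worst-case regret over bodies has order $d\sqrt T$ for large $T$, so the classical reduction is optimal on some instances. Dagan et al. (2024) and Peng and Rubinstein (2024) obtain sublinear swap regret with little dependence on the dimension. Fishelson and Mohri (2026) use the discrete Hilbert transform to obtain such bounds for calibration and approachability. These bounds save only logarithmic factors over $T$.

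**Gradient fields.** Gradient descent already competes with large classes of transformations that come from gradients (Ahunbay, 2024; Cai et al., 2025; Soleymani et al., 2026). In particular, Cai et al. obtain dimension-free $O(\sqrt T)$ regret against symmetric affine endomorphisms. This is the closest earlier result, and it corresponds to $\Lambda_T=0$.

**Mathematical sources.** Our duality step follows the posterior-martingale method of Aumann and Maschler (1995) and the minimax approach of Rakhlin et al. (2011). It leads to matrix versions of the martingales adapted to an accretive weight in Coifman et al. (1989). Dimension growth for related martingale inequalities was found by Nazarov et al. (2002).

The Macaev norm is known to govern triangular truncation and factorization of a fixed operator (Macaev, 1961; Gohberg and Krein, 1970), and that theory suggested our criterion. Lemma 5 is a form of Bode's gain–phase relation (Bode, 1945), and Lemma 8 uses weights of the type introduced by Helson and Szegő (1960). For phases of matrices, see Wang et al. (2020). The proofs below use only textbook results.

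## 2 Model and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_{(r)}=s_1(X)+\dots+s_r(X)$. For a Hermitian matrix, $\lambda_r$ is the $r$-th largest eigenvalue, with $\lambda_r=\lambda_d$ when $r>d$. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

### 2.1 Regret minimization

An *instance* consists of a compact convex set $\mathcal P\subset\mathbb R^d$ and a compact convex set $\Phi$ of affine maps of $\mathbb R^d$, each having a fixed point in $\mathcal P$. We identify $\phi$ with the pair $(M,b)$. In round $t$ the learner chooses $p_t\in\mathcal P$ and then sees a loss with $|\ell_t|\le1$. The regret is
$$\mathsf{Reg}=\max_{(M,b)\in\Phi}\sum_{t=1}^T\langle\ell_t,Mp_t-b\rangle ,$$
and $V_T$ is its minimax value.

The instance is *rotation-invariant* if $(M,b)\in\Phi$ implies $(OMO^\top,Ob)\in\Phi$ for every orthogonal $O$. A matrix is *normalized* if $H\succeq I$ and $\|M\|\le\kappa$. Such a matrix has $\|M^{-1}\|\le1$.

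**Lemma 1.** *In a rotation-invariant instance with unique fixed points, multiplying all pairs $(M,b)$ by a suitable nonzero scalar makes every $M$ normalized.*

*Proof.* Let $m=\max\|M^{-1}\|$ and let $x$ be a unit vector. The average of $M$ and its conjugate by $I-2xx^\top$ has eigenvector $x$ with eigenvalue $x^\top Mx$. Hence $|x^\top Mx|\ge1/m$. By connectedness, the sign of $x^\top Mx$ depends on neither $M$ nor $x$. Multiply by $m$ or $-m$. ∎

This rescaling preserves $\Lambda_T$ and multiplies $V_T$ and $R$ by the same factor. From now on, $\mathcal M$ is a compact convex set of normalized matrices that is closed under orthogonal conjugation, and $\Lambda_T$ is computed over $\mathcal M$.

### 2.2 Phases

Let $M$ be real with $H\succ0$, and set $\theta_k=0$ for $k>d/2$. The Courant–Fischer theorem, applied to $-iH^{-1/2}KH^{-1/2}$, gives
$$\tan\theta_k(M)=\min_{\substack{E\subseteq\mathbb C^d\\ \operatorname{codim}E=k-1}}\ \max_{0\ne x\in E}\frac{\operatorname{Im}x^*Mx}{\operatorname{Re}x^*Mx}\qquad(k\le d/2). \tag{2}$$

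A *block matrix* is a direct sum of blocks $\alpha_k\begin{pmatrix}1&\sigma_k\\-\sigma_k&1\end{pmatrix}$ with $\alpha_k>0$, together with a positive scalar if $d$ is odd. We call $\sigma_k$ the *slope* of block $k$. By the normal form of skew-symmetric matrices, $M$ is congruent over $\mathbb R$ to any block matrix with slopes $\tan\theta_k$. If a block matrix lies in $\mathcal M$, we can move any one slope toward zero while staying in $\mathcal M$, by mixing the matrix with its conjugate by a coordinate reflection.

We also need slopes for a random matrix $M\in\mathcal M$. Put $D_\sigma(M)=-iK-\sigma H$, so that
$$x^*D_\sigma(M)x=\operatorname{Im}x^*Mx-\sigma\operatorname{Re}x^*Mx.$$
The function $\sigma\mapsto\lambda_r(D_\sigma(M))$ has difference quotients in $[-\kappa,-1]$ and is nonpositive at $\sigma=\kappa$. Define the *mean slopes*
$$\bar\sigma_r=\min\{\sigma\in[0,\kappa]:\ \mathbb E\,\lambda_r(D_\sigma(M))\le0\}.$$
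They are nonincreasing in $r$ and vanish for $r>d/2$. If $M$ is deterministic, then $\bar\sigma_r=\tan\theta_r(M)$ by Sylvester's law of inertia.

**Lemma 2.** *For any finitely supported random $M\in\mathcal M$, the set $\mathcal M$ contains a block matrix with slopes $\bar\sigma_2,\bar\sigma_4,\dots$. Consequently,*
$$\sum_{r\le T}\frac{\arctan\bar\sigma_r}{r}\le\pi\Lambda_T+\frac\pi2 .$$

*Proof.* Fix a value of $M$. For each $k$ with $\bar\sigma_{2k}>0$ in turn, we choose a unit vector $x_k$ in the span of the top $2k$ eigenvectors of $D_{\bar\sigma_{2k}}(M)$. Requiring orthogonality to $x_j$ and $\bar x_j$ for all $j<k$ leaves complex dimension at least two. We can therefore also require $x_k^\top x_k=0$.

The real and imaginary parts of the vectors $\sqrt2x_k$ are then orthonormal. Conjugate $M$ so that $x_k=(e_{2k-1}+ie_{2k})/\sqrt2$. Take the expectation over $M$, and average over independent rotations of the coordinate planes. The result is a block matrix $M'\in\mathcal M$ with
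$$x_k^*D_{\bar\sigma_{2k}}(M')x_k\ge\mathbb E\,\lambda_{2k}(D_{\bar\sigma_{2k}}(M))=0 .$$
So its $k$-th slope is at least $\bar\sigma_{2k}$. Move all slopes to the required values. The last claim follows from monotonicity and $\frac1{2k}+\frac1{2k+1}\le\frac1k$. ∎

### 2.3 Balanced sequences

Consider a finite probability space with a filtration $(\mathcal F_t)$ and a random $M\in\mathcal M$. An adapted sequence of vectors $\ell_t$ is *balanced* if
$$\mathbb E[M^\top\ell_t\mid\mathcal F_{t-1}]=0\quad\text{for all }t.$$
Equivalently, $\mathbb E\,\ell_t^\top Mp=0$ for every $\mathcal F_{t-1}$-measurable $p$. Balance is preserved under multiplication by predictable scalars, summation over consecutive intervals, and conditioning on an earlier history.

Let $\Psi(T)$ be the supremum of $\mathbb E|\sum_{t\le T}\ell_t|$ over all such spaces, matrices and balanced sequences with $|\ell_t|\le1$. It is nondecreasing in $T$.

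**Lemma 3.** *If all the matrices of an instance lie in $\mathcal M$, then $V_T\le(1+\kappa)R\,\Psi(T)$.*

*Proof.* Rounding the losses to a $\delta$-net changes the regret by $O(\delta T)$, so we may assume that there are finitely many losses. The learner's strategies then form a compact convex set, and the regret against a given $\phi$ and loss sequence is affine in the strategy. By the minimax theorem, it suffices to respond to a known, finitely supported joint distribution of $(M,b)$ and the losses.

Let $\mathcal F_t$ be generated by the first $t$ losses, and let $(M_t,b_t)=\mathbb E[(M,b)\mid\mathcal F_t]\in\Phi$. Play the fixed point $p_t=M_{t-1}^{-1}b_{t-1}\in\mathcal P$. Put
$$m_t=M_{t-1}^{-\top}\,\mathbb E[M^\top\ell_t\mid\mathcal F_{t-1}].$$
Then $|m_t|\le\kappa$, the sequence $\ell_t-m_t$ is balanced, and $\mathbb E\langle m_t,Mp_t-b\rangle=0$. Hence
$$\mathbb E\sum_t\langle\ell_t,Mp_t-b\rangle=-\mathbb E\Big\langle\sum_t(\ell_t-m_t),b\Big\rangle\le(1+\kappa)R\,\Psi(T).\qquad∎$$

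**Lemma 4.** *Let $(\ell_t)$ be balanced with $|\ell_t|\le1$, and let $Z$ be a predictable set of rounds whose expected size is at most an integer $m\ge1$. Then $\mathbb E|\sum_{t\in Z}\ell_t|\le2\Psi(m)$.*

*Proof.* List $Z$ as $t_1<t_2<\cdots$, and pad the list with a final round of zero loss. The sequence $(\ell_{t_i})$ is balanced for the filtration $\mathcal G_{i-1}=\mathcal F_{t_i-1}$. Cut it into groups of $m$ terms. Whether a group meets $Z$ is known before the group starts. So the total is at most $\Psi(m)\,\mathbb E\lceil|Z|/m\rceil\le2\Psi(m)$. ∎

## 3 The upper bound

**Theorem 1.** *Every instance whose matrices lie in $\mathcal M$ satisfies $V_T\le(2+\Lambda_T)^Ce^{\Lambda_T}R\sqrt T$.*

By Lemma 3, it suffices to bound $\Psi(T)$. Throughout this section,
$$\gamma(\sigma)=\tfrac2\pi\arctan\sigma,\qquad \bar\gamma=\gamma(\kappa)<1,\qquad \eta=(1-\bar\gamma)/2 .$$

### 3.1 Comparing two time scales

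The *energy* of a sequence at time scale $\tau$ is
$$Q_\tau=\sum_{s,t}e^{-|t-s|/\tau}\,\ell_s^\top H\ell_t .$$
The next lemma says exactly how the expected energy changes when the scale is halved. For $\sigma\in[0,\kappa]$ and $\gamma=\gamma(\sigma)$, define
$$\psi(x)=\frac{6\cos(\pi\gamma/2)\,x^{1+\gamma}}{\pi(1+x^2)(4+x^2)},\qquad \hat\ell(\omega)=\sum_te^{i\omega t}\ell_t,\qquad \Gamma=\int_0^\infty\psi(x)\,\hat\ell(x/\tau)\hat\ell(x/\tau)^*\,dx .$$

**Lemma 5.** *For a balanced sequence,*
$$\mathbb E\,[Q_\tau-2^\gamma Q_{\tau/2}]=\mathbb E\operatorname{tr}(D_\sigma(M)\Gamma).$$
*Moreover, $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le CQ_\tau$.*

*Proof.* Let $G(z)=\sum_{s\le t}e^{-z(t-s)}\,\mathbb E\,\ell_s^\top M\ell_t$. By balance, $\mathbb E\,\ell_s^\top M\ell_t=0$ for $s>t$. Therefore
$$G(1/\tau)=\mathbb EQ_\tau,\qquad G(-i\omega)=\mathbb E\,\hat\ell(\omega)^*M\hat\ell(\omega).$$
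The function $f(z)=z^\gamma G(z/\tau)$ is analytic and $O(|z|^\gamma)$ in the right half-plane, and it is real on the positive axis. Applying the residue theorem there to $f(z)\big(\frac{2z}{z^2-1}-\frac{2z}{z^2-4}\big)$ gives
$$f(1)-f(2)=\frac2\pi\int_0^\infty\frac{3x\,\operatorname{Im}f(-ix)}{(1+x^2)(4+x^2)}\,dx .$$
The identity follows because
$$\operatorname{Im}f(-ix)=x^\gamma\cos(\pi\gamma/2)\;\mathbb E\,\hat\ell(x/\tau)^*D_\sigma(M)\hat\ell(x/\tau).$$
Finally, $0\le\psi(x)\le C/(1+x^2)$, so $\operatorname{tr}\Gamma\le C\sum_{s,t}e^{-|t-s|/\tau}\langle\ell_s,\ell_t\rangle\le CQ_\tau$. ∎

Write $\Gamma=\Sigma+iX$, with $\Sigma$ real symmetric and $X$ real skew-symmetric. Then
$$\operatorname{tr}(D_\sigma(M)\Gamma)=\operatorname{tr}(KX)-\sigma\operatorname{tr}(H\Sigma),\qquad X=\sum_{s,t}\chi\Big(\frac{t-s}\tau\Big)\ell_t\ell_s^\top, \tag{3}$$
where $\chi(u)=\int_0^\infty\psi(x)\sin(ux)\,dx$.

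Extend $\psi$ to an odd function. Both $\psi$ and $x\psi$ are integrable and have integrable second derivatives, uniformly for $0\le\gamma\le\bar\gamma$. Two integrations by parts give
$$|\chi(u)|+|\chi'(u)|\le C(1+|u|)^{-2}. \tag{4}$$

### 3.2 The skew part is spread over many directions

We next show that the top singular values of $X$ are small. This is what prevents the adversary from reusing a few large phases.

**Lemma 6.** *Let $L_1,\dots,L_n$ be balanced and let $y_1,\dots,y_n$ be predictable, with $|L_i|,|y_i|\le1$. For $1\le r\le n$,*
$$\mathbb E\Big\|\sum_iL_iy_i^\top\Big\|_{(r)}\le Cn\,(r/n)^\eta .$$

*Proof.* After moving the factor $|y_i|$ into $L_i$, we may assume $|y_i|=1$. For complex $z$, set $Z_0=0$ and
$$w_i=Z_{i-1}y_i,\qquad Z_i=Z_{i-1}+\big(L_i-(1-z)w_i\big)y_i^\top .$$
Thus $Z_i$ sends $y_i$ to $zw_i+L_i$ and agrees with $Z_{i-1}$ on $y_i^\perp$. Since $w_i$ is predictable, $\mathbb E\,L_i^\top Mw_i=0$. Summing the increments of $\operatorname{tr}(Z_i^*MZ_i)$ gives
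$$\mathbb E\operatorname{tr}(Z_n^*MZ_n)+(1-|z|^2)\sum_i\mathbb E\,w_i^*Mw_i=\overline{G(z)}, \tag{5}$$
where $G(z)=\sum_i\mathbb E[L_i^\top ML_i+z\,w_i^\top ML_i]$ is a polynomial in $z$.

We have $0\le G(0)\le\kappa n$, and we may assume $G(0)>0$, since otherwise all $L_i$ vanish. Every number $x^*Mx$ lies in the sector $|\arg|\le\pi\bar\gamma/2$. By (5), so does $G(z)$ for $|z|<1$. Hence $G^{1/\bar\gamma}$ is analytic with positive real part in the disc. Harnack's inequality at the real point $z=1-r/n$ gives
$$G(z)\le\kappa n\,(2n/r)^{\bar\gamma}.$$

For this $z$ we have $\sum_iL_iy_i^\top=Z_n+(1-z)\sum_iw_iy_i^\top$. By (5), $H\succeq I$ and Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_iL_iy_i^\top\Big\|_{(r)}\le\sqrt r\,\mathbb E\|Z_n\|_F+(1-z)\sum_i\mathbb E|w_i|\le2\sqrt{rG(z)} .\qquad∎$$

**Lemma 7.** *Let $\tau$ and $T$ be powers of two with $1\le r\le T/\tau$, and let $(\ell_t)_{t\le T}$ be balanced. Suppose that for each power of two $\tau'\le\tau$, the sum of $\ell_t$ over every dyadic interval of length $\tau'$ has squared norm at most $\beta(\tau')$. Then the matrix $X$ in (3) satisfies*
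$$\mathbb E\|X\|_{(r)}\le C\sum_{\tau'\in\{1,2,4,\dots,\tau\}}\beta(\tau')\,\frac T{\tau'}\Big(\frac{r\tau'}T\Big)^\eta .$$

*Proof.* Let $\chi_{\tau'}(t,s)$ be $\chi((t-s)/\tau)$ with $s$ and $t$ replaced by the first rounds of their dyadic intervals of length $\tau'$. Put $\delta_\tau=\chi_\tau$, and put $\delta_{\tau'}=\chi_{\tau'}-\chi_{2\tau'}$ for $\tau'<\tau$. These kernels sum to the kernel of $X$.

Each $\delta_{\tau'}$ is an antisymmetric matrix indexed by the intervals of length $\tau'$. With $\epsilon=\tau'/\tau$, inequality (4) bounds its $(i,i')$ entry by $C\epsilon(1+\epsilon|i-i'|)^{-2}$. Its absolute row sums are therefore at most $C$.

Let $L_i$ be the interval sums. The contribution of $\delta_{\tau'}$ to $X$ is $Y-Y^\top$, where
$$Y=\sum_iL_iy_i^\top,\qquad y_i=\sum_{i'<i}\delta_{\tau'}(i,i')L_{i'} .$$
The vector $y_i$ is predictable and $|y_i|\le C\sqrt{\beta(\tau')}$. Apply Lemma 6 and sum over $\tau'$. ∎

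### 3.3 Proof of Theorem 1

We discard a round whenever a discounted sum of earlier losses is too large. The remaining losses have a small sum by construction. We then use Lemmas 5 and 7 to show that few rounds are discarded.

Let $T=2^N$ and $\Lambda=\Lambda_T$, and fix a balanced sequence with $|\ell_t|\le1$. Put $\nu=16+4/\eta$ and
$$\tau_j=T2^{-j},\qquad \rho_j=2^jj^{-\nu},\qquad r_j=\lceil\rho_j\rceil,\qquad r_j'=\lfloor j^4\rho_j\rfloor .$$
Let $n_j$ be the least power of two that is at least $j^{12}$. Choose $j_0=j_0(\kappa)\ge4$ so large that for all $j\ge j_0$,
$$\rho_{j-1}\ge1,\qquad \log(\rho_j/\rho_{j-1})\ge\tfrac12,\qquad n_{j+1}\le2n_j,\qquad r_j'n_j\le2^j .$$
We will enlarge $j_0$ in Step 4. No constant before that point depends on it.

Assume $N>j_0$. For $j_0\le j\le N$, the *windows of level $j$* are the $n_j$ dyadic intervals of length $T/n_j$.

**Step 1: predicting the phases.** Let $\bar\sigma_r^{\,t}$ be the mean slopes of the law of $M$ given $\mathcal F_{t-1}$. Let $t_j$ be the first round of the level-$j$ window containing $t$. Define weights
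$$A_j(t)=\prod_{j_0\le i<j}2^{\gamma(\bar\sigma^{\,t_i}_{r_i})} .$$
They are nondecreasing in $j$, and $A_{j_0}=1$. Both $A_j$ and $A_{j+1}$ are constant on each level-$j$ window and are known before it starts. We show that $A_N(t)$ is rarely much larger than $e^{2\Lambda}$.

Fix $j$ and let $h_t(\sigma)=\mathbb E[\lambda_{r_j}(D_\sigma(M))\mid\mathcal F_t]$. This is a bounded martingale in $L^2[0,\kappa]$. Its increments $f$ are uniformly bounded and Lipschitz, so $\|f\|_\infty^3\le C\|f\|_2^2$. Let $\delta_J$ be the expected supremum norm of its increment across a level-$j$ window $J$. Orthogonality of martingale increments gives $\sum_J\delta_J^3\le C$. Hence
$$\frac1{n_j}\sum_J\delta_J\le Cn_j^{-1/3}\le Cj^{-4}. \tag{6}$$
Since $h_t$ decreases in $\sigma$ at rate at least one,
$$|\bar\sigma^{\,t}_{r_j}-\bar\sigma^{\,t_j}_{r_j}|\le\|h_{t-1}-h_{t_j-1}\|_\infty .$$
For $t\in J$, Jensen's inequality bounds the expectation of the right side by $\delta_J$. So $\Delta(t)=\sum_j|\bar\sigma^{\,t}_{r_j}-\bar\sigma^{\,t_j}_{r_j}|$ satisfies $\sum_t\mathbb E\Delta(t)\le CT$.

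Now fix $t$ and write $\vartheta(y)=\arctan\bar\sigma^{\,t}_{\lceil y\rceil}$. By monotonicity and Lemma 2,
$$\sum_j\vartheta(\rho_j)\log\frac{\rho_j}{\rho_{j-1}}\le\int_1^T\vartheta(y)\frac{dy}y\le\pi\Lambda+\frac\pi2 .$$
In particular $\sum_j\vartheta(\rho_j)\le C(1+\Lambda)$. Splitting at $j=2+\Lambda$ then gives $\sum_j\vartheta(\rho_j)/j\le C\log(2+\Lambda)$. Since $\log2\le\log(\rho_j/\rho_{j-1})+2\nu/j$, we obtain
$$\log A_N(t)\le2\Lambda+C\log(2+\Lambda)+\Delta(t).$$
By Markov's inequality, we can fix
$$W=Te^{2\Lambda}(2+\Lambda)^C$$
so that the expected number of rounds with $A_N(t)>W/T$ is at most $T/32$.

**Step 2: discarding rounds.** We process the rounds in order and replace the loss of each discarded round by zero. From now on $\ell_t$ denotes the modified loss. In each level-$j$ window, start from zero and run the recursion
$$x_t^j=e^{-1/\tau_j}x_{t-1}^j+\ell_t .$$
Put $\beta_j=j^22^{-j}W$. We discard round $t$ if $A_N(t)>W/T$, or if $A_j(t)|x^j_{t-1}|^2>\beta_j$ for some $j$. This rule is predictable, so the modified sequence is balanced.

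In a retained round, $A_j(t)\le W/T\le\beta_j$. In a discarded round, $|x^j|$ does not increase. Also, the sum of $\ell_t$ over an interval of at most $\tau_j$ rounds within a window is at most $3\max|x^j|$ in norm, by summing the recursion. Therefore
$$A_j|x_t^j|^2\le4\beta_j,\qquad A_j\Big|\sum_{t\in I}\ell_t\Big|^2\le36\beta_j \tag{7}$$
for all $t$ and all intervals $I$ of length at most $\tau_j$ inside a level-$j$ window.

Let $Q_j(J)$ be the energy at scale $\tau_j$ of the losses in an interval $J$. If $J$ is a level-$j$ window with last round $u$, expanding the recursion gives
$$Q_j(J)=(x_u^j)^\top Hx_u^j+(1-e^{-2/\tau_j})\sum_{t\in J,\ t<u}(x_t^j)^\top Hx_t^j . \tag{8}$$
By (7), it follows that $A_jQ_j(J)\le Cj^2W/n_j$.

**Step 3: comparing consecutive levels.** Let $\mathcal E_j=\mathbb E\sum_JA_jQ_j(J)$, where the sum is over level-$j$ windows. We claim that
$$\mathcal E_j\le\mathcal E_{j+1}+CW/j^2\qquad(j_0\le j<N). \tag{9}$$

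Fix a level-$j$ window $J$ with first round $t$, and condition on $\mathcal F_{t-1}$. Apply Lemma 5 to the losses in $J$ multiplied by $\sqrt{A_j}$, with $\tau=\tau_j$ and $\sigma=\bar\sigma^{\,t}_{r_j}$. Writing $D=D_\sigma(M)$, we get
$$\mathbb E[A_jQ_j(J)-A_{j+1}Q_{j+1}(J)]=\mathbb E\operatorname{tr}(D\Gamma),\qquad \operatorname{tr}\Gamma\le v:=Cj^2W/n_j .$$

We now cut off the large eigenvalues of $\Sigma$. Put $\mu=v/r_j'$, and let $Y$ be the function $\min(1,\sqrt{\mu/x})$ applied to $\Sigma$. Then $0\preceq Y\preceq I$, and $I-Y$ has rank at most $r_j'$.

Let $\Gamma'=Y\Gamma Y$. Its real part $Y\Sigma Y$ is at most $\Sigma$ and at most $\mu I$. Since $\Gamma'$ and its complex conjugate are both positive semidefinite, $\|\Gamma'\|\le2\mu$. Using (3) and $X-YXY=(I-Y)X+YX(I-Y)$, we obtain
$$\operatorname{tr}(D\Gamma)\le\operatorname{tr}(D\Gamma')+2\kappa\|X\|_{(r_j')}\le\lambda_{r_j}(D)\operatorname{tr}\Gamma'+Cr_j\mu+2\kappa\|X\|_{(r_j')}.$$
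We take expectations of these three terms and sum over the $n_j$ windows.

- The number $\operatorname{tr}\Gamma'\in[0,v]$ is known at the last round $u$ of $J$. So we may replace $\lambda_{r_j}(D)$ by $h_u(\sigma)$. Our choice of $\sigma$ gives $h_{t-1}(\sigma)\le0$, so the first term has expectation at most $v\delta_J$. By (6), its total is at most $CW/j^2$.
- The second term contributes at most $Cj^2Wr_j/r_j'\le CW/j^2$.
- For the third term, note that $A_j\le A_m$ for $m\ge j$. So (7) lets us apply Lemma 7 to $J$ with $\beta(\tau_m)=36\beta_m$. The total is at most
$$CW\sum_{m\ge j}m^2(r_j'n_j2^{-m})^\eta\le CWj^2(j^{16-\nu})^\eta=CW/j^2 .$$

It remains to pass from level-$j$ windows to level-$(j+1)$ windows. The window $J$ is either unchanged or split into halves $J'$ and $J''$. In the second case, if $u'$ is the last round of $J'$,
$$Q_{j+1}(J)-Q_{j+1}(J')-Q_{j+1}(J'')=2\,(x^{j+1}_{u'})^\top H\sum_{s\in J''}e^{-(s-u')/\tau_{j+1}}\ell_s .$$
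By (7), the first $k$ losses of $J''$ have a sum of norm at most $6(1+k/\tau_{j+1})\sqrt{\beta_{j+1}/A_{j+1}}$. Summation by parts therefore bounds the displayed expression by $C\beta_{j+1}/A_{j+1}$. The total weighted cost is at most $Cn_j\beta_{j+1}\le CW/j^2$. This proves (9).

**Step 4: counting the discarded rounds.** Since $\tau_N=1$,
$$\mathcal E_N\le C\,\mathbb E\sum_tA_N(t)|\ell_t|^2\le CW.$$
By (9), $\mathcal E_j\le CW$ at every level. By (8), the expected number of rounds discarded because of level $j$ is at most $2\tau_j\mathcal E_j/\beta_j\le CT/j^2$. Enlarge $j_0$ so that these bounds sum to at most $T/32$. Together with Step 1, at most $T/16$ rounds are discarded in expectation.

Since $A_{j_0}=1$, inequality (7) bounds the sum of the retained losses by $6\cdot2^{j_0}\sqrt{\beta_{j_0}}\le C\sqrt W$. Lemma 4 bounds the sum of the discarded losses. Hence
$$\frac{\Psi(T)}{\sqrt T}\le(2+\Lambda_T)^Ce^{\Lambda_T}+\frac12\cdot\frac{\Psi(T/16)}{\sqrt{T/16}} .$$
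Iterate this inequality, using the monotonicity of $\Lambda_T$ and the bound $\Psi(T)\le T$ for $T\le2^{j_0}$. This gives $\Psi(T)\le(2+\Lambda_T)^Ce^{\Lambda_T}\sqrt T$ for powers of two. Other horizons follow from $\Lambda_{2T}\le\Lambda_T+\frac12$. Lemma 3 completes the proof. ∎

## 4 The lower bound

**Theorem 2.** *Let $\Phi$ be rotation-invariant, with $\mathcal M$ as its set of matrices. Then $V_T\ge c\,(2+\Lambda_T)^{-2}e^{\Lambda_T}R\sqrt T$.*

We look for vectors $v_t$ such that the matrix $(v_s^\top Mv_t)$ is triangular. A random rotation turns such vectors into a balanced sequence.

### 4.1 Triangular matrices with small phases

**Lemma 8.** *Let $n\ge4$ be even, let $\kappa\ge\sigma_1\ge\sigma_2\ge\dots\ge0$, and put*
$$\Theta=\frac1\pi\sum_{k\le n}\frac{\arctan\sigma_k}k,\qquad \sigma_k'=\sigma_k+\frac{\sigma_1-\sigma_k}{\kappa k^2}.$$
*There is a real upper triangular $n\times n$ matrix $F$, with unit diagonal and positive definite symmetric part, such that*
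$$\tan\theta_k(F)\le\sigma'_{k+1}\quad(k\le n/2),\qquad \mathbf 1^\top F\mathbf 1\ge\frac{c\,n\,e^{2\Theta}}{2+\Theta}.$$

*Proof.* Let $\vartheta(y)=\arctan\sigma_{\lceil y\rceil}$ and $q=\lceil C_0(2+\Theta)\rceil$, where $C_0=C_0(\kappa)$ is large. Define an odd function on $[-\pi,\pi]$ by
$$u(\omega)=\frac1{\log2}\int_\omega^{2\omega}\vartheta(qnx)\,\mathbf 1_{[2/n,1]}(x)\,\frac{dx}x\qquad(\omega>0).$$
On the positive axis, $u$ is supported in $[1/n,1]$. It satisfies $0\le u(\omega)\le\vartheta(qn\omega)$ and $|u'(\omega)|\le3/\omega$. By Fubini's theorem and monotonicity,
$$2\Theta-1-\log(2q)\ \le\ \frac2\pi\int_0^\pi u(x)\frac{dx}x=\frac2\pi\int_{2q}^{qn}\vartheta(y)\frac{dy}y\ \le\ 2\Theta .$$

Let $g(z)=\sum_{m\ge0}g_mz^m$ be the zero-free analytic function in the disc with $g(0)=1$ and $\operatorname{Im}\log g(e^{i\omega})=u(\omega)$. Its coefficients are real, and it is continuous on the closed disc because $u$ is Lipschitz. For $0\le\omega\le\pi$, the conjugate function formula gives
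$$\log|g(e^{i\omega})|=\frac1\pi\,\mathrm{p.v.}\!\int_0^1\frac{u(x)\sin x}{\cos\omega-\cos x}\,dx=\frac2\pi\int_\omega^\pi u(x)\frac{dx}x+O(1).$$
To see the last equality, note that the kernel is $2x/(x^2-\omega^2)+O(1)$. The range $x<\omega/2$ contributes $O(1)$. So does $[\omega/2,2\omega]$, by the bound on $u'$. For $x>2\omega$, the kernel is $2/x+O(1+\omega^2/x^3)$.

Since $|u|\le\arctan\kappa$, we conclude that
$$c\le\operatorname{Re}g(e^{i\omega})\le Ce^{2\Theta}\ \text{ for all }\omega,\qquad \operatorname{Re}g(e^{i\omega})\ge c\,e^{2\Theta}/q\ \text{ for }|\omega|\le1/n, \tag{10}$$
with constants independent of $C_0$.

Set $F_{st}=g_{t-s}$ for $s\le t$, and $F_{st}=0$ otherwise. For $x\in\mathbb C^n$ and $P(\omega)=\sum_tx_te^{-it\omega}$,
$$x^*Fx=\frac1{2\pi}\int_{-\pi}^\pi|P(\omega)|^2g(e^{i\omega})\,d\omega .$$
Thus $\operatorname{Re}x^*Fx\ge c|x|^2$. For $x=\mathbf 1$ we have $|P|\ge n/2$ on $[-1/n,1/n]$, so (10) gives the bound on $\mathbf 1^\top F\mathbf 1$.

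It remains to bound the phases. Consider the arc $|\omega|\le(k+1)/(qn)$. Outside it, $|\operatorname{Im}g|\le\sigma_{k+1}\operatorname{Re}g$, and inside it, $|\operatorname{Im}g|\le\sigma_1\operatorname{Re}g$. If $k<q$, then $u$ vanishes on the arc, and (2) gives $\tan\theta_k(F)\le\sigma_{k+1}$.

If $k\ge q$, restrict $x$ to the subspace of codimension $k-1$ on which $P$ has a zero of order $k-1$ at $0$. On the arc, Taylor's theorem gives
$$|P(\omega)|\le\frac{(n|\omega|)^{k-1}}{(k-1)!}\sqrt n\,|x|\le e^{-(k-1)}\sqrt n\,|x| .$$
By (10), the arc carries a fraction at most $Cke^{2\Theta-2k}$ of $\operatorname{Re}x^*Fx$. For large $C_0$, this fraction is at most $1/(\kappa(k+1)^2)$. Hence $\operatorname{Im}x^*Fx\le\sigma'_{k+1}\operatorname{Re}x^*Fx$ on the subspace, and (2) applies. ∎

### 4.2 Proof of Theorem 2

Conjugation by $-I$ shows that $(M,b)\in\Phi$ implies $(M,-b)\in\Phi$, and hence $(M,0)\in\Phi$. So if $(M,b)\in\Phi$ is random and the losses are balanced for $M$, every learner has
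$$\mathbb E\,\mathsf{Reg}\ge\mathbb E\Big|\Big\langle b,\sum_t\ell_t\Big\rangle\Big|. \tag{11}$$

Write $\Lambda=\Lambda_T$. If $\min(d,T)<8$, then $\Lambda\le C$, and independent random signs in the direction of a longest $b$ prove the theorem. Otherwise, let $n$ be the largest even integer with $n\le\min(d,T)/2$, and put $\epsilon=1/(2+\Lambda)$.

**Step 1: choosing a transformation.** Let $M^\star$ attain $\Lambda$. Put $\sigma_k=\tan\theta_{2k}(M^\star)$, and define $\sigma_k'$ as in Lemma 8. By Lemma 2, $\mathcal M$ contains a block matrix with slopes $\sigma_k$.

Exchange block $1$ with block $k\ge2$ with probability $k^{-2}$, do nothing with the remaining probability, and take the expectation. All diagonal entries lie in $[1,\kappa]$, so block $k\ge2$ now has slope at least $\sigma'_k$. Move the slope of the first block to zero, and call the result $M_1$.

There is also a pair $(M_2,Re_1)\in\Phi$. After averaging over the orthogonal maps that fix $e_1$, we may assume $M_2=\operatorname{diag}(m_1,m_2,\dots,m_2)$. Set
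$$(M,b)=(1-\epsilon/\kappa)(M_1,0)+(\epsilon/\kappa)(M_2,Re_1)\in\Phi .$$
Then $e_1$ is an eigenvector of both $M$ and $M^\top$, and block $k\ge2$ has slope at least $(1-\epsilon)\sigma_k'$. These slopes can still be lowered without changing $b$.

**Step 2: choosing vectors.** Apply Lemma 8 to the sequence $(1-\epsilon)^2\sigma_k$. Concavity of $\arctan$ and the inequality $\sum_{k\le n}\theta_{2k}/k\ge\sum_{r=2}^{2n+1}\theta_r/r$ give $\Lambda-C\le\Theta\le\Lambda$.

Let $H_F$ be the symmetric part of $F$, and put
$$w=\frac{H_F\mathbf 1}{\sqrt{\mathbf 1^\top F\mathbf 1}},\qquad F'=F-\epsilon ww^\top .$$
By Cauchy–Schwarz, $ww^\top\preceq H_F$. So (2) gives
$$\tan\theta_k(F')\le\frac{\tan\theta_k(F)}{1-\epsilon}\le(1-\epsilon)\sigma'_{k+1}.$$

For $k\le n/2$, lower the slope of block $k+1$ of $M$ to $\tan\theta_k(F')$. Then $F'$ is congruent to the direct sum of these blocks. Hence their coordinate planes span vectors $v'_1,\dots,v'_n$ with $v_s'^\top Mv_t'=F'_{st}$.

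Put $v_t=v_t'+\sqrt{\epsilon/M_{11}}\,w_te_1$. Then $v_s^\top Mv_t=F_{st}$, which implies that the $v_t$ are linearly independent and that $|v_t|\le1$. Since $\sum_tw_t=\sqrt{\mathbf 1^\top F\mathbf 1}$,
$$\Big\langle b,\sum_tv_t\Big\rangle\ge c\,\epsilon^2e^\Lambda R\sqrt n. \tag{12}$$

**Step 3: hiding the orientation.** Apply Gram–Schmidt to $v_1,\dots,v_n$ and extend to an orthonormal basis $f_1,\dots,f_d$. Let $O$ multiply the vectors $f_i$ by independent uniform signs $\xi_i$. Put $\widetilde M=OMO^\top$ and $L_i=Ov_i$.

The vector $L_i$ depends only on $\xi_1,\dots,\xi_i$. Since $F$ is upper triangular, $M^\top v_i$ is orthogonal to $f_1,\dots,f_{i-1}$. Therefore
$$\mathbb E[\widetilde M^\top L_i\mid\xi_1,\dots,\xi_{i-1}]=0. \tag{13}$$

**Step 4: revealing the signs slowly.** Let $h=\lfloor\sqrt{T/(2n)}\rfloor\ge1$. Generate $\xi_1,\dots,\xi_n$ one after another, each as the exit point from $(-1,1)$ of a fair random walk that starts at $0$ and has steps $\pm1/h$. Take one step per round, and let $(\mathcal F_t)$ be the resulting filtration. The expected total duration is $nh^2\le T/2$. So all the walks finish by round $T$ with probability at least $\frac12$.

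Put $\widetilde M_t=\mathbb E[\widetilde M\mid\mathcal F_t]$ and
$$z_t=\widetilde M_t^{-\top}\,\mathbb E\Big[\widetilde M^\top\sum_iL_i\ \Big|\ \mathcal F_t\Big].$$
Since $\widetilde M_t^\top z_t$ is a martingale, the differences $z_t-z_{t-1}$ are balanced for $\widetilde M$. By (13), $z_0=0$, and during walk $i$,
$$z_t=\sum_{i'<i}L_{i'}+\widetilde M_t^{-\top}\,\mathbb E[\widetilde M^\top L_i\mid\mathcal F_t].$$
Both conditional expectations here are affine in the position of the walk. Their values and derivatives have norm at most $\kappa$, and $\|\widetilde M_t^{-1}\|\le1$. Hence $|z_t-z_{t-1}|\le2\kappa^2/h$.

The adversary plays $\ell_t=h(z_t-z_{t-1})/(2\kappa^2)$. When all the walks have finished, $z_T=O\sum_iv_i$. Applying (11) to $(\widetilde M,Ob)$ and using (12), we get
$$V_T\ge c\,h\,\epsilon^2e^\Lambda R\sqrt n\ge c\,\epsilon^2e^\Lambda R\sqrt T.\qquad∎$$

Together with Lemma 1, Theorems 1 and 2 prove (1).

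## 5 When $\phi$-regret has the rate of external regret

We can now say which condition replaces "any two transformations differ by a constant" when only the rate has to be preserved.

**Theorem 3.** *Fix $\kappa$, and consider instances whose matrices are normalized.*

1. *Any such instance with $\|K\|_\omega\le a$ for all $\phi\in\Phi$ satisfies $V_T\le(2+a)^Ce^{a/\pi}R\sqrt T$. The instance need not be rotation-invariant.*
2. *A family of rotation-invariant instances with $R>0$ satisfies $V_T=\Theta(R\sqrt T)$, uniformly over the family and over $T$, if and only if $\|K\|_\omega$ is bounded over all transformations in the family.*

*Proof.* We have $\tan\theta_k=s_{2k}(H^{-1/2}KH^{-1/2})$, so
$$s_{2k}(K)/\kappa\le\tan\theta_k\le s_{2k}(K)\le\kappa .$$
The nonzero singular values of $K$ come in equal pairs. Therefore
$$c\|K\|_\omega\le\sum_k\frac{\theta_k}k\le\|K\|_\omega .$$

For part 1, apply Theorem 1 with $\mathcal M$ equal to the set of all normalized matrices with $\|K\|_\omega\le a$. This set is compact, convex and closed under orthogonal conjugation, and it has $\Lambda_T\le a/\pi$.

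For part 2, sufficiency follows from (1). If $\|K\|_\omega$ is unbounded, then so is $\Lambda_T$ at $T=d$. Theorem 2 then shows that $V_T/(R\sqrt T)$ is unbounded. ∎

By Hölder's inequality, part 1 covers skew-symmetric parts bounded in any Schatten norm of finite order. It places no restriction on the symmetric parts beyond normalization.

## 6 Conclusion

For rotation-invariant instances with unique fixed points, the optimal rate of $\phi$-regret minimization is governed by a harmonically weighted sum of phases. The size of the class, which is what the classical reduction pays for, can be much larger. Three questions remain. Can the polynomial factor in (1) be determined exactly? Can an efficient algorithm attain the upper bound? What replaces the phases when fixed points are not unique, or when the losses are not Euclidean?

## A Calculations for the examples

**The value of $\Lambda_T$.** Let $\bar a_k=(a_1+\dots+a_k)/k$. Since $\|\cdot\|_{(k)}$ is a norm, every $A$ in the convex hull has $s_k(A)\le\bar a_k$. Hence $|x^*Ax|\le\bar a_k|x|^2$ on a subspace of codimension $k-1$, and (2) gives $\theta_k(I-A)\le\arcsin\bar a_k$. Moreover,
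$$\sum_k\frac{\bar a_k-a_k}k\le2\sum_k(\bar a_k-\bar a_{k+1})\le1 .$$
Since $\arcsin$ is Lipschitz on $[0,\frac12]$, this proves the upper estimate.

For the lower estimate, let the $k$-th block of $I-A$ be $\cos\theta$ times a rotation by $\theta=\arcsin a_{2k}$. This block has phase $\theta$, and both singular values of the corresponding block of $A$ equal $a_{2k}$. Passing from $a_k$ to $a_{2k}$ changes the sum by $O(1)$.

**The classical reduction.** In the reduced problem, the learner chooses $\phi\in\Phi$, the adversary chooses a pair $(p,\ell)$, and the learner's reward is $\langle\ell,p-\phi(p)\rangle$.

Fix an even $m\le n$. For each $k\le m/2$, let the adversary spend $\lfloor2T/m\rfloor$ rounds playing $p=e_{2k}$ and $\ell=\pm e_{2k-1}$ with independent random signs. It plays $\ell=0$ in any remaining rounds. Every learner has expected reward zero.

In hindsight, choose $b=0$ and a skew-symmetric $A$ whose $k$-th block has off-diagonal entries $\pm a_m$, with the better sign in each block. Its expected reward is $\Omega(a_m\sqrt{mT})$. Taking $m$ close to $n$, or close to $r$ in example (d), gives the last column of the table.
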